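# The Multi-Source Preemptive M/M/1/1 Queue with Packet Errors: Which Age of Information Distributions Can Preemption Achieve?

Claude

*Autonomous unpublished manuscript*

## Abstract

Analytical models of preemptive status update systems give the distribution of the Age of Information (AoI) under a prescribed preemption rule. We study the inverse problem of which AoI distributions can be met by some causal rule. The system has $N$ Poisson sources with arbitrary intensities and packet error probabilities, one bufferless server with a common exponential service time, and no retransmissions. We give an explicit convex region of $N$-tuples of distributions and prove two statements. First, every causal policy is matched by a point of the region, for all sources and all nondecreasing 1-Lipschitz age penalties at once, to within one mean service time. Second, every point of the region is matched in the same sense by a finite-state policy, to within an additive constant. This constant depends only on the total load and the smallest success probability. In particular it is independent of $N$, although the largest mean AoI grows at least linearly in $N$. As an application, we show that at load $\rho$ the best static preemption matrix loses a factor of exactly $(1+\rho)/(1+\rho/2)$ in mean AoI in the worst case, up to an additive constant.

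## 1 Introduction

The Age of Information (AoI) of a source is the time since the generation of the freshest packet that a remote monitor has received from it [1]. When several sources share a server without a waiting room, their ages are controlled through admission and preemption. Doğan and Akar [2] introduced a *preemption matrix* $\mathbf P$ for this purpose: an arrival from source $m$ displaces a source-$n$ packet with probability $P_{n,m}$. They computed the exact AoI distributions for a given $\mathbf P$ and tuned $\mathbf P$ by exhaustive search for two sources.

A designer faces the reverse question. Given a target AoI distribution for each source, is there any preemption rule that meets all the targets? The rule may depend on all current ages, so the underlying control problem has a state space whose dimension grows with the number of sources. We answer the question, up to an additive constant, in the following scenario.

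- Source $n$, $n=1,\ldots,N$, generates packets according to a Poisson process with intensity $\lambda_n>0$. The sources are independent.
- Service times are exponential with a common mean, which is our unit of time. The total load is $\rho=\sum_n\lambda_n$.
- A source-$n$ packet that completes service is *successful* with probability $q_n>0$ and is otherwise lost. The server learns the outcome at once. We write $q_*=\min_n q_n$.
- A *policy* either drops each arrival or places it in service, discarding any packet already there. It may use the entire past and may randomize.

Let $\Delta^{(n)}(t)$ be the AoI of source $n$, starting from an empty server and zero ages. Its steady-state complementary cdf (ccdf) is the weak limit

$$G_n(x)=\lim_{t\to\infty}\frac1t\int_0^t\Pr\{\Delta^{(n)}(s)>x\}\,ds .$$

We consider policies for which these limits exist and have finite means. The converse below also applies to limits along a subsequence.

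Put $\psi(z)=z/(1+z)$. Let $\mathcal R$ be the set of tuples $(H_1,\ldots,H_N)$ of ccdfs on $[0,\infty)$ having pdfs $f_n$ that satisfy

$$\sum_{n=1}^N\frac{f_n(x_n)}{q_n}\le\psi\Big(\sum_{n=1}^N\lambda_nH_n(x_n)\Big)\qquad\text{for all }x_1,\ldots,x_N\in[0,\infty],\tag{1}$$

where $f_n(\infty)=H_n(\infty)=0$. The set $\mathcal R$ is convex. Since $\psi(z)=\min_{0\le s\le1}[(1-s)^2+s^2z]$, condition (1) is equivalent to the one-parameter test

$$\sum_{n=1}^N\sup_x\Big[\frac{f_n(x)}{q_n}-s^2\lambda_nH_n(x)\Big]\le(1-s)^2,\qquad 0\le s\le1 .$$

For the scenario above, the contributions of this paper are as follows.

- We show that $\mathcal R$ describes the AoI distributions that causal policies can meet or improve on. The error is additive, holds for every source separately, and depends only on $\rho$ and $q_*$ (Theorem 1).
- We construct the policies. Each source carries a virtual age whose speed is adjusted so that the virtual ages are *exactly independent* in steady state, even though the sources preempt one another. No mean-field limit or stability assumption is needed.
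- We remove the dependence on $\rho$ at the price of an arbitrarily small relative error (Corollary 1).
- We find the worst-case factor in mean AoI that is lost by using a preemption matrix (Corollary 2).

Section 2 reviews related work. Section 3 gives notation and two lemmas. Section 4 constructs the policy and proves the main theorem. Section 5 contains closed-form examples and the comparison with preemption matrices. Section 6 concludes.

## 2 Related Work

### 2.1 Single-source Queueing Models

The mean AoI of elementary queues was derived in [1], and distributional formulas for a wide class of queues in [3]. For one source with Poisson arrivals and general service times, optimal preemption is characterized through optimality equations in [4].

### 2.2 Multi-source Queueing Models

Mean AoI is known under global preemption [5] and under self preemption with packet errors [6]. The model of [2] contains both and allows phase-type service. The recent work [7] lets self preemption depend on the elapsed service time. These papers evaluate and tune given families of rules.

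For optimization over all policies, constant-factor guarantees are given in [8], [9], [10]. Optimality and near-optimality results for synchronized arrivals and symmetric penalties appear in [11]. Slotted systems with random arrivals and no buffers are treated as Markov decision processes in [12].

The closest asymptotic results are [13] and [14]. They consider sources that always have a fresh packet, grouped into a fixed number of classes, and determine the leading-order cost as $N\to\infty$. The fluid limit of [14] also yields AoI distributions under threshold policies. Here the arrivals are random, all sources may differ, and the guarantee is additive at every $N$. We are not aware of an earlier characterization of achievable AoI distributions for this queue.

### 2.3 Methods

The achievable-region viewpoint is that of Coffman and Mitrani [15]. Condition (1) is analogous to Border's condition for auctions [16], whose quantile form is studied in [17]. Lemma 1 is the standard conjugation argument of multi-marginal optimal transport [18]. Simulated states were used in [19] to avoid stability assumptions in restless bandits, with a relative gap of order $N^{-1/2}$. Our error analysis uses the Efron–Stein decomposition [20], Dirichlet form estimates in the style of Kipnis and Varadhan [21], and the generator comparison of Stein's method [22].

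## 3 Preliminaries

For ccdfs $G$ and $H$, define the mean and the excess

$$m(G)=\int_0^\infty G(x)\,dx,\qquad D(G,H)=\int_0^\infty\big(G(x)-H(x)\big)^+dx .$$

The bound $D(G,H)\le C$ says that every nondecreasing 1-Lipschitz penalty has expectation at most $C$ larger under $G$ than under $H$. The excess satisfies the triangle inequality. For finite means, $m(G)-m(H)=D(G,H)-D(H,G)$. Throughout,

$$\alpha=(1+\rho)^2,\qquad \gamma_n=q_n\lambda_n/\alpha .$$

### 3.1 Slots

By memorylessness, we may generate service completions by a unit-rate Poisson process of *ticks*. Each tick carries an independent uniform mark in $[0,1]$. A source-$n$ packet in service at a tick leaves, and is successful if the mark is at most $q_n$. While idle, the server produces the ticks with its own timer.

The interval between consecutive ticks is a *slot*. Every slot begins with an empty server, and its length $T$ has $E[T]=1$ and $E[T^2]=2$.

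Suppose that a fixed preemptive priority order is used during a slot, and that the sources ahead of source $n$ have total intensity $z$. Sources of total intensity $z$ produce an arrival in the slot with probability $\psi(z)$. Hence source $n$ succeeds with probability

$$\sigma_n(z)=q_n[\psi(z+\lambda_n)-\psi(z)]=\frac{q_n\lambda_n}{(1+z)(1+z+\lambda_n)} .$$

This function is decreasing and convex. It lies in $[\gamma_n,\alpha\gamma_n]$ for $0\le z\le\rho-\lambda_n$. For $y,z\ge0$ we also have

$$\sigma_n(z+y)\ge(1-2y)\sigma_n(z),\qquad \sigma_n(z)\ge\frac{q_n\lambda_n\psi'(z)}{1+\lambda_n},\qquad E[T;\,n\text{ succeeds}]\le2\sigma_n(z).\tag{2}$$

The last expectation equals $q_n[(1+z)^{-2}-(1+z+\lambda_n)^{-2}]$.

### 3.2 Profiles

It is convenient to express a pdf as a function of its ccdf. Let $p$ be Lipschitz on $[0,1]$, with $p(0)=0$ and $p>0$ elsewhere. Let $H^p$ be the ccdf solving $H'=-p(H)$, $H(0)=1$. Its inverse is $u\mapsto\int_u^1dv/p(v)$, so

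$$m(H^p)=\int_0^1\frac{u\,du}{p(u)},\qquad D(H^{\hat p},H^p)\le\int_0^1u\Big(\frac1{\hat p(u)}-\frac1{p(u)}\Big)^+du .\tag{3}$$

A *profile* is a tuple $(p_1,\ldots,p_N)$ of concave functions on $[0,1]$, with $p_n(0)=0$ and slopes in $[\gamma_n,\alpha\gamma_n]$, such that

$$\sum_n\frac{p_n(u_n)}{q_n}\le\psi(\boldsymbol\lambda\cdot\mathbf u)\qquad\text{for all }\mathbf u\in[0,1]^N.\tag{4}$$

Every profile gives a point $(H^{p_1},\ldots,H^{p_N})$ of $\mathcal R$. A vector $\mathbf u$ is *tight* if (4) holds with equality. A profile is *saturated* if, for every $n$ and every $u\in[0,1]$, some tight vector has $n$th entry $u$.

**Lemma 1.** *Let the sets $S_n\subset[0,1]\times[0,\infty)$ contain $(0,0)$. Suppose that $\sum_ny_n/q_n\le\psi(\boldsymbol\lambda\cdot\mathbf u)$ whenever $(u_n,y_n)\in S_n$ for all $n$. Then there is a saturated profile with $p_n(u)\ge y$ for all $(u,y)\in S_n$. Any two of its tight vectors are comparable entrywise.*

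*Proof.* For $n=1,\ldots,N$ in turn, define

$$p_n(u)=q_n\inf_{(u_m,y_m)\in S_m,\ m\ne n}\Big[\psi\Big(\lambda_nu+\sum_{m\ne n}\lambda_mu_m\Big)-\sum_{m\ne n}\frac{y_m}{q_m}\Big],$$

and replace $S_n$ by the graph of $p_n$. The hypothesis gives $p_n(u)\ge y$ on the old set $S_n$. Choosing $(0,0)$ for all $m\neq n$ then shows $p_n(0)=0$. The replacement therefore preserves the hypothesis. As an infimum of concave functions with slopes in $[\gamma_n,\alpha\gamma_n]$, the function $p_n$ has the same two properties.

Now recompute the infimum with the final graphs. It cannot increase, because these graphs dominate the earlier sets. It cannot decrease, because (4) holds. It is attained by compactness, so the profile is saturated.

If $\mathbf u$ and $\mathbf v$ are tight, adding (4) at their entrywise maximum and minimum gives

$$\psi(\boldsymbol\lambda\cdot\mathbf u)+\psi(\boldsymbol\lambda\cdot\mathbf v)\le\psi(\boldsymbol\lambda\cdot(\mathbf u\vee\mathbf v))+\psi(\boldsymbol\lambda\cdot(\mathbf u\wedge\mathbf v)).$$

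For incomparable vectors this contradicts the strict concavity of $\psi$. ∎

**Lemma 2.** *Let $p$ be concave on $[0,1]$ with $p(0)=0$ and slopes in $[\gamma,\alpha\gamma]$, where $\gamma>0$. Let $X\ge0$ have ccdf $G$ and finite mean. For every measurable $c:[0,\infty)\to[0,1]$ there is a 1-Lipschitz function $\beta:[0,\infty)\to[0,1/\gamma]$ such that*

$$\int_0^\infty c\,(H^p-G)\,dx\le E[\beta(X)]-\int_0^\infty\beta\,p(G)\,dx .$$

*If $c\equiv1$, then $\beta$ is nonincreasing.*

*Proof.* Write $H=H^p$, and let $\eta(x)$ be the left derivative of $p$ at $H(x)$. Then $\eta$ is nondecreasing and at least $\gamma$. Put

$$\beta(x)=\int_x^\infty c(y)\exp\Big(-\int_x^y\eta\Big)dy .$$

Monotonicity of $\eta$ gives $0\le\eta\beta\le1$. Hence $\beta'=\eta\beta-c\in[-c,1-c]$, and $\beta$ has the stated properties.

By concavity, $p(G)\le p(H)+\eta(G-H)$. Since $p(H)$ is the pdf of $H$, we have $E[\beta(X)]-\int\beta\,p(H)=\int\beta'(G-H)$. Therefore

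$$E[\beta(X)]-\int\beta\,p(G)\ge\int(\beta'-\eta\beta)(G-H)=\int c\,(H-G).\qquad∎$$

## 4 Achievable Region of the Multi-source Preemptive M/M/1/1 Queue

### 4.1 The Policy and the Main Theorem

Fix a saturated profile and an integer $M\ge2$. Source $n$ carries a *stage* $j_n\in\{1,\ldots,M\}$, which serves as its virtual age. Stage $M$ is the freshest and stage $1$ the stalest.

For each pair $(n,j)$, choose a tight vector $\mathbf v(n,j)$ with $n$th entry $j/M$. Rank the pairs by increasing $\boldsymbol\lambda\cdot\mathbf v(n,j)$, breaking ties by source index. Earlier pairs have higher priority. By Lemma 1, the priority of a source rises as its stage falls.

A stage vector $\mathbf j$ thus orders the sources. Let $z_n(\mathbf j)$ be the total intensity ahead of source $n$, and define

$$r_n(\mathbf j)=\sigma_n(z_n(\mathbf j)),\qquad a_n(\mathbf j)=\sum_{i<j_n}r_n(i,\mathbf j_{-n}),\tag{5}$$

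where $(i,\mathbf j_{-n})$ is $\mathbf j$ with its $n$th entry replaced by $i$. The policy repeats three steps.

1. During a slot, it uses preemptive priority in the order given by $\mathbf j$. An idle server accepts any arrival, and self preemption is allowed.
2. If source $n$ succeeds at the end of the slot, it sets $j_n=M$.
3. It then simulates, for an independent unit-mean exponential duration, the Markov chain in which each $j_n$ decreases by one at rate $a_n(\mathbf j)$. This is an internal computation and takes no system time.

Concatenating the simulated durations gives an *auxiliary chain* $\mathbf J$ in continuous time. It makes aging transitions at rates $a_n$. At rate one it makes a slot transition, in which a whole real slot is executed. The chain is finite and irreducible.

The rates (5) make the stationary law of $\mathbf J$ uniform. To see this, freeze $\mathbf j_{-n}$ and consider the moves of $j_n$ alone. A stage $j<M$ is left at rate $a_n(j,\mathbf j_{-n})+r_n(j,\mathbf j_{-n})$. This equals $a_n(j+1,\mathbf j_{-n})$, the rate at which it is entered. Stage $M$ is both left and entered at total rate $\sum_{i<M}r_n(i,\mathbf j_{-n})$. Summing over $n$ gives the balance equations. Thus **the stages are independent and uniform in steady state**.

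**Theorem 1.** *Consider the system of Section 1, with any $N$, $\lambda_n$ and $q_n$.*

*(a) For every policy with steady-state AoI ccdfs $G_1,\ldots,G_N$ of finite mean, there is $(H_1,\ldots,H_N)\in\mathcal R$ such that, for all $n$,*

$$m(H_n)\le m(G_n),\qquad D(H_n,G_n)\le1 .$$

*(b) For every $(H_1,\ldots,H_N)\in\mathcal R$, there is a policy of the above form whose AoI ccdfs satisfy, for all $n$,*

$$m(G_n)\le m(H_n)+\frac{8(1+\rho)^5}{q_*},\qquad D(G_n,H_n)\le\frac{33(1+\rho)^7}{q_*}.$$

In particular, take nonnegative weights $w_n$ that sum to one. The minimum of $\sum_nw_nm(H_n)$ over the convex set $\mathcal R$ is a lower bound on the weighted mean AoI of every policy, and it is attainable to within $8(1+\rho)^5/q_*$.

### 4.2 Proof of the Converse

Let $\tau_k$ be the end of the $k$th slot, and put

$$G_n^k(x)=\frac1kE\int_0^{\tau_k}1\{\Delta^{(n)}(t)>x\}\,dt .$$

Since $E|\tau_k-k|\le\sqrt k$, these ccdfs converge weakly to $G_n$.

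The *gap* of a packet is the AoI of its source when it arrives. For a successful packet, the gap is the time since the arrival of the previous successful packet of that source, or since time zero. Let $k\,y_n^k(x)$ be the expected number of successful source-$n$ packets in the first $k$ slots whose gap exceeds $x$.

**Step 1: a constraint for each slot.** Fix $x_1,\ldots,x_N\in[0,\infty]$, and call a source-$n$ arrival *old* if its gap exceeds $x_n$. Condition on the past at the start of a slot. Ages only increase within the slot, so old arrivals form a Poisson process whose intensity $\Lambda(s)$ is nondecreasing in the elapsed time $s$.

Let $I(s)=\int_0^s\Lambda$ and $\bar\Lambda=\int_0^\infty\Lambda(s)e^{-s}ds$. Let $\pi$ be the probability that the slot contains an old arrival. As $\Lambda$ is nondecreasing and $e^{-I}$ is nonincreasing, Chebyshev's integral inequality gives

$$\pi=\int_0^\infty\Lambda(s)e^{-I(s)}e^{-s}ds\le\bar\Lambda\int_0^\infty e^{-I(s)}e^{-s}ds=\bar\Lambda(1-\pi).$$

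Thus $\pi\le\psi(\bar\Lambda)$.

At most one packet is in service at the tick, and its success is decided by an independent mark. The average of $E[\bar\Lambda]$ over the first $k$ slots is $\sum_n\lambda_nG_n^k(x_n)$. Jensen's inequality therefore yields

$$\sum_n\frac{y_n^k(x_n)}{q_n}\le\psi\Big(\sum_n\lambda_nG_n^k(x_n)\Big).$$

By Lemma 1 there is a profile $p^k$ with $y_n^k(x)\le p_n^k(G_n^k(x))$ for all $n$ and $x$. Profiles are uniformly Lipschitz, so a subsequence converges uniformly to a profile $p$. We take $H_n=H^{p_n}$.

**Step 2: from gaps to ages.** Fix $n$. Let $B(t)$ be the time since the arrival of the last source-$n$ packet that arrived by time $t$ and is eventually successful, with $B(t)=t$ if there is none. Let $Y(t)$ be the gap of the packet in service if it belongs to source $n$, and zero otherwise.

The difference $\Delta^{(n)}(t)-B(t)$ equals $Y(t)$ if the packet in service is eventually successful, and is zero otherwise. Success requires the next mark to be at most $q_n$. Hence

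$$E\int_0^{\tau_k}(\Delta^{(n)}-B)\,dt\le q_nE\int_0^{\tau_k}Y\,dt\le k.\tag{6}$$

The last inequality holds because the middle term is the expected sum of the gaps of the successful packets, and this sum is at most $\tau_k$.

Let $\beta\ge0$ be bounded and 1-Lipschitz. On $[0,\tau_k]$, the process $B$ rises through a level $x$ once for each successful packet with gap above $x$, and at most once more. Using (6) and $B\le\Delta^{(n)}$, we obtain for every $L>0$

$$\frac1kE\int_0^{\tau_k}\beta(\Delta^{(n)})\,dt\le1+\int_0^L\beta(x)\Big[p_n^k(G_n^k(x))+\frac1k\Big]dx+\|\beta\|_\infty G_n^k(L).$$

Let $k\to\infty$ along the subsequence, and then let $L\to\infty$. In steady state this gives

$$E[\beta(\Delta^{(n)})]\le1+\int_0^\infty\beta\,p_n(G_n)\,dx .$$

If $\beta$ is nonincreasing, then $\beta(\Delta^{(n)})\le\beta(B)$ and the term $1$ can be omitted. Lemma 2 with $c=1\{H_n>G_n\}$ now gives $D(H_n,G_n)\le1$. With $c\equiv1$ it gives $m(H_n)\le m(G_n)$. ∎

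### 4.3 Proof of Achievability

Apply Lemma 1 to the sets $S_n=\{(H_n(x),f_n(x)):0\le x\le\infty\}$. The resulting saturated profile satisfies $H_n'\ge-p_n(H_n)$ almost everywhere. Comparison of solutions gives $H^{p_n}\le H_n$, so we may assume $H_n=H^{p_n}$.

Run the policy of Section 4.1 with this profile. We tag source 1 and drop its index from $p_1,\lambda_1,q_1,\gamma_1,J_1,r_1,a_1$. The same argument applies to every source. The symbol $o(1)$ refers to $M\to\infty$ with the system fixed. Define

$$\bar r(j)=E[r(j,\mathbf J_{-1})],\qquad \bar a(j)=\sum_{i<j}\bar r(i),\qquad R_j=\frac{r(j,\mathbf J_{-1})}{\bar r(j)} .$$

The sequence $\bar r(j)$ is nonincreasing and lies in $[\gamma,\alpha\gamma]$. Also $E[R_j]=1$ and $1/\alpha\le R_j\le\alpha$.

**Step 1: the averaged source.** Let $\hat p$ be the concave piecewise linear function with $\hat p(0)=0$ and slope $\bar r(j)$ on $((j-1)/M,j/M)$. Put $\hat H=H^{\hat p}$.

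Fix $j<M$, and let $\mathbf v=\mathbf v(1,j)$ and $z=\boldsymbol\lambda\cdot\mathbf v$. If $(m,i)$ is ahead of $(1,j)$, then $i/M\le v_m$, because tight vectors are comparable. Since $J_m$ is uniform, the expected intensity ahead of $(1,j)$ is at most $z$. Jensen's inequality and (2) give $\bar r(j)\ge q\lambda\psi'(z)/(1+\lambda)$.

Tightness of $\mathbf v$, together with (4) and the concavity of $\psi$, gives

$$p\big((j+1)/M\big)-p(j/M)\le q\lambda\psi'(z)/M .$$

Combining these bounds and summing over $j$, we find $\hat p(u)\ge(p(u)-\alpha\gamma/M)/(1+\lambda)$ for all $u$. Also $\hat p(u)\ge\gamma u$. By (3) and bounded convergence,

$$D(\hat H,H_1)\le\lambda\,m(H_1)+o(1)\le\alpha/q+o(1).\tag{7}$$

**Step 2: real and virtual age.** At a slot boundary, let $A$ be the real time since the *start* of the last slot in which source 1 succeeded. We attach $A$ to the auxiliary chain. It changes only at slot transitions.

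Source 1 succeeds whenever it is the only source with arrivals in a slot and the mark is at most $q$. Such slots occur independently with probability at least $\gamma$. Hence $(\mathbf J,A)$ has a steady state, and $E[A^2]$ is bounded uniformly in $M$. Let $G_A$ be the ccdf of $A$.

Slot transitions form a Poisson process in auxiliary time, so $A$ also has ccdf $G_A$ at slot starts. At elapsed time $s$ in a slot, the AoI is at most $A+s$, and the slot length is independent of $A$. Therefore

$$D(G_1,G_A)\le1.\tag{8}$$

Assign to stage $j$ the nominal age $\phi(j)=\sum_{i>j}1/\bar a(i)$, and put $Z=A-\phi(J)$. Since $\bar a(i+1)=M\hat p(i/M)$ and $u/\hat p(u)$ is nondecreasing,

$$E[\phi(J)]=\frac1M\sum_{i=1}^{M-1}\frac{i/M}{\hat p(i/M)}\le m(\hat H).\tag{9}$$

For a transition of the auxiliary chain, a superscript $+$ will denote the value just after it. Let $d$ indicate a success of source 1. Then

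$$Z^+=(1-d)Z+\delta .$$

Here $\delta=T$ at a slot transition, $\delta=-1/\bar a(J)$ when source 1 ages, and $\delta=0$ otherwise.

Write $\mathsf S[W]$ for the stationary expected sum of $W$ over the transitions in one unit of auxiliary time. Stationarity gives $\mathsf S[F^+-F]=0$ for every $F(\mathbf J,A)$ of at most quadratic growth in $A$.

Given the current state, $\delta$ accumulates at mean rate $\zeta+1\{J=1\}$, where $\zeta=1-a(\mathbf J)/\bar a(J)$ for $J\ge2$ and $\zeta=0$ for $J=1$. Since $\bar a(j)\ge(j-1)\gamma$,

$$\mathsf S[\delta^2]=2+\frac1M\sum_{j\ge2}\frac1{\bar a(j)}=2+o(1).\tag{10}$$

**Step 3: a decorrelation estimate.** Call a function of $\mathbf J$ a *fluctuation* if it has the form

$$g=\sum_{i=1}^M\omega_i(J)(R_i-1),\qquad\text{with }\sum_i|\omega_i(j)|\le1\text{ for all }j .$$

Fluctuations satisfy $|g|\le\alpha$ and $E[g\mid J]=0$. By (5), $\zeta$ is a fluctuation. Set

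$$\kappa^2=8\alpha^2\rho/q_*,\qquad b=\kappa^2+2\sqrt2\,\kappa .$$

We claim that, uniformly over fluctuations $g$,

$$|E[Zg]|\le b+o(1).\tag{11}$$

Let $K$ be the generator of $\mathbf J$ killed at the successes of source 1. Thus $K\chi$ is the conditional mean rate of $(1-d)\chi^+-\chi$. Using $\mathsf S[(\chi^+)^2-\chi^2]=0$, its Dirichlet form is

$$\mathcal E(\chi):=-E[\chi K\chi]=\tfrac12\,\mathsf S\big[(1-d)(\chi^+-\chi)^2+d\big(\chi^2+(\chi^+)^2\big)\big].$$

Let $\mathrm{Var}_m$ denote the variance in $J_m$ with the other stages fixed. Source $m$ is reset to the fixed stage $M$ at rate at least $\gamma_m$. Hence

$$\mathcal E(\chi)\ge\tfrac14\,\mathsf S[(\chi^+-\chi)^2],\qquad \mathcal E(\chi)\ge\tfrac12\sum_{m\ne1}\gamma_mE[\mathrm{Var}_m\chi].\tag{12}$$

As a function of $J_m$, the variable $R_i$ takes at most two values, according to whether source $m$ is ahead of $(1,i)$. By (2), they differ by at most $2\lambda_m$ times the larger one. The variance of a two-valued variable is at most the squared difference times the probability of the larger value. So

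$$E[\mathrm{Var}_mR_i]\le4\lambda_m^2E[R_i^2]\le4\alpha\lambda_m^2 .$$

For functions $U,V$ of independent variables,

$$|\mathrm{Cov}(U,V)|\le\sum_m\big(E[\mathrm{Var}_mU]\,E[\mathrm{Var}_mV]\big)^{1/2}.$$

Indeed, reveal the variables one at a time. Martingale differences at different steps are orthogonal, and the $m$th difference of $U$ has second moment at most $E[\mathrm{Var}_mU]$.

The stages are independent, so we may apply this inequality to $R_i$ and $\chi$, conditionally on $J$. Cauchy–Schwarz and (12) then give, for every fluctuation $g$ and every $\chi$,

$$|E[g\chi]|\le\Big(\sum_{m\ne1}\frac{8\alpha\lambda_m^2}{\gamma_m}\Big)^{1/2}\mathcal E(\chi)^{1/2}\le\kappa\,\mathcal E(\chi)^{1/2}.\tag{13}$$

Next, stationarity of $Z\chi(\mathbf J)$ gives the identity

$$-E[ZK\chi]=\mathsf S[\delta\chi^+]=E[\zeta\chi]+E[\chi;J=1]+\mathsf S[\delta(\chi^+-\chi)].\tag{14}$$

Given a fluctuation $g$, solve $-K\chi=g$. The killing rate is at least $\gamma$, so the solution exists and $|\chi|\le\alpha/\gamma$. Since $\mathcal E(\chi)=E[g\chi]$, inequality (13) gives $\mathcal E(\chi)\le\kappa^2$.

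We bound the absolute values of the three terms on the right of (14). The first is at most $\kappa^2$, by (13). The second is at most $\alpha/(\gamma M)$. The third is at most $2\kappa\sqrt{2+o(1)}$, by Cauchy–Schwarz, (10) and (12). This proves (11).

**Step 4: the mean.** Let $w(j)=j/\sum_{i\le j}\bar r(i)$ and $w(0)=0$. This sequence is nondecreasing, is at most $1/\gamma$, and satisfies

$$\bar a(j)[w(j)-w(j-1)]+\bar r(j)w(j)=1 .$$

Both terms on the left are nonnegative. Consequently

$$-Kw=a\,[w(J)-w(J-1)]+r\,w(J)=1+\xi$$

for a fluctuation $\xi$.

Use (14) with $\chi=w(J)$. Its first term on the right vanishes, and its second is at most $1/(\gamma M)$. In the third term, aging contributes $(w(M)-w(1))/M=o(1)$. By (2), successes contribute at most $2E[r]\,w(M)=2$. With (11) we obtain $E[Z]\le b+2+o(1)$. By (9),

$$m(G_A)\le m(\hat H)+b+2+o(1).\tag{15}$$

**Step 5: the second moment.** Stationarity of $Z^2$ gives

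$$E[rZ^2]=2E[Z\zeta]+2E[Z;J=1]-2\,\mathsf S[dZT]+\mathsf S[\delta^2].$$

Here $E[Z;J=1]\le(E[A^2]/M)^{1/2}=o(1)$. By (2) and $r\le1$,

$$-2\,\mathsf S[dZT]\le4E[r|Z|]\le\tfrac12E[rZ^2]+8 .$$

Together with (10) and (11), this yields

$$E[rZ^2]\le4b+20+o(1).\tag{16}$$

**Step 6: the distribution.** Apply Lemma 2 to $\hat p$ and $A$, with $c=1\{\hat H>G_A\}$. Let $\beta$ be the resulting function and $h(x)=\int_0^x\beta$.

On any event of probability $u$, the integral of $\bar r(J)$ is at most $\hat p(u)$. Hence $E[\bar r(J)h(A)]\le\int\beta\,\hat p(G_A)$, and so

$$D(\hat H,G_A)\le E[\beta(A)]-E[\bar r(J)h(A)].\tag{17}$$

At a slot transition, $A^+=(1-d)A+T$. Since $h\ge0$ and $\beta$ is 1-Lipschitz,

$$h(A^+)\ge(1-d)[h(A)+T\beta(A)]-T^2/2 .$$

Stationarity of $h(A)$, with (2) and $r\beta\le\alpha$, gives

$$E[\beta(A)]\le E[r\,h(A)]+2\alpha+1.\tag{18}$$

It remains to bound $E[(r-\bar r(J))h(A)]$. Write

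$$h(A)=h(\phi(J))+\beta(\phi(J))Z+e,\qquad |e|\le Z^2/2 .$$

- The first term contributes zero, because $E[r\mid J]=\bar r(J)$.
- The function $(r-\bar r(J))\beta(\phi(J))$ is $\alpha$ times a fluctuation. By (11), the second term contributes at most $\alpha b+o(1)$.
- We have $|r-\bar r(J)|\le\alpha r$. By (16), the third term contributes at most $\alpha(2b+10)+o(1)$.

With (17) and (18), we conclude that

$$D(\hat H,G_A)\le3\alpha b+12\alpha+1+o(1).\tag{19}$$

**Step 7: the constants.** The sum of the error terms in (15) and (19) bounds $D(G_A,\hat H)$. Adding (7) and (8), we get

$$m(G_1)-m(H_1)\le b+3+\alpha/q_*+o(1),\qquad D(G_1,H_1)\le4\alpha b+17\alpha/q_*+o(1).\tag{20}$$

Since $2\sqrt\rho\le1+\rho$, we have $b\le[8\rho(1+\rho)^4+4(1+\rho)^3]/q_*$. The constants in (20) are therefore strictly smaller than $8(1+\rho)^5/q_*$ and $33(1+\rho)^7/q_*$, respectively. A sufficiently large $M$ absorbs the $o(1)$ terms for all $N$ sources at once. ∎

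### 4.4 Arbitrary Loads

The constants in Theorem 1 are not optimized, and they grow with the load. The following guarantee is uniform in the load.

**Corollary 1.** *For every $(H_1,\ldots,H_N)\in\mathcal R$ and $0<\varepsilon\le1/2$, some policy satisfies*

$$D(G_n,H_n)\le6\varepsilon\,m(H_n)+33(1+\varepsilon^{-3})^7/q_*\qquad\text{for all }n.$$

*Proof.* As before, assume $H_n=H^{p_n}$ for a profile $p$. Put $\theta_n=p_n(1)$ and

$$\tilde\lambda_n=\min\Big\{\lambda_n,\frac{\theta_n}{q_n\varepsilon^3}\Big\},\qquad \tilde p_n(u)=(1-\varepsilon)\min\Big\{p_n(u),\frac{\theta_nu}{\varepsilon}\Big\}.$$

Thin source $n$ at random to intensity $\tilde\lambda_n$. By (4), the new load is at most $\varepsilon^{-3}$.

We check that $\tilde p$ satisfies (4) in the thinned system. Fix $\mathbf u$, and split $z=\tilde{\boldsymbol\lambda}\cdot\mathbf u$ into the part $z_0$ from unchanged sources and the part $z_1$ from thinned sources. If $1+z\ge1/\varepsilon$, then $\sum_n\tilde p_n(u_n)/q_n\le1-\varepsilon\le\psi(z)$. Otherwise $\psi'\ge\varepsilon^2$ on $[0,z]$, and the sum is at most $\psi(z_0)+\varepsilon^2z_1\le\psi(z)$.

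Thus $(H^{\tilde p_n})_n$ lies in the region of the thinned system, and Theorem 1(b) applies to it. Finally, (3) and $m(H_n)\ge1/(2\theta_n)$ give

$$D(H^{\tilde p_n},H_n)\le\frac{m(H_n)+\varepsilon/\theta_n}{1-\varepsilon}-m(H_n)\le6\varepsilon\,m(H_n).\qquad∎$$

**Remark.** The proof of Theorem 1 also covers ticks at integer times, with $\psi(z)=1-e^{-z}$ and $\alpha=e^\rho$. In the converse, $\pi=\psi(\bar\Lambda)$ exactly, and (6) holds because no service lasts longer than one slot. For achievability, $\sigma_n(z)=q_ne^{-z}(1-e^{-\lambda_n})$ has all the properties listed in Section 3.1, and $E[T^2]\le2$. Hence (20) holds with the new $\alpha$. With $q_n=1$ and ages rounded to whole slots, this is the no-buffer broadcast model of [12] with arrival probabilities $1-e^{-\lambda_n}$. The converse remains valid when the scheduler sees all arrivals of a slot before choosing.

## 5 Examples

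### 5.1 Comparison with Existing Results

For a nonempty set $S$ of sources, let $\lambda_S=\sum_{n\in S}\lambda_n$. Every policy satisfies

$$\sum_{n\in S}\frac1{q_nE[\Delta^{(n)}]}\le\frac{\lambda_S}{1+\lambda_S/2}.\tag{21}$$

To prove this, take the profile $p$ from Section 4.2. Put $v(u)=\psi(\lambda_Su)$ and $m_S=\int_0^1u\,du/v(u)=1/\lambda_S+1/2$. By Cauchy–Schwarz,

$$m_S^2\le q_n\,m(H^{p_n})\int_0^1\frac{u\,p_n(u)/q_n}{v(u)^2}\,du .$$

Divide by $q_nm(H^{p_n})$ and sum over $S$. Since $\sum_{n\in S}p_n/q_n\le v$ and $m(H^{p_n})\le E[\Delta^{(n)}]$, we obtain (21). As the intensities grow, the right side of (21) tends to 2. This recovers the leading term of the lower bound of [8] for sources that always have a fresh packet.

The tuple $p_n(u)=q_n\lambda_nu/(1+\rho u)$ is a profile, by Jensen's inequality. Its ccdfs and means are given by

$$\ln\frac1{H_n(x)}+\rho\,(1-H_n(x))=q_n\lambda_nx,\qquad m(H_n)=\frac{1+\rho/2}{q_n\lambda_n}.\tag{22}$$

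These means give equality in (21) for the set of all sources. For comparison, global preemption without errors gives $(1+\rho)/\lambda_n$ [5].

For $N=1$ and $q_1=1$, the mean in (22) is $1/\lambda_1+1/2$. In this case always preempting delivers the freshest available packet at every tick. It is therefore optimal, with mean $1/\lambda_1+1$. So some additive term in Theorem 1(b) is necessary.

### 5.2 The Cost of Using a Preemption Matrix

Under a preemption matrix, an idle server accepts every arrival and decisions do not depend on the ages.

**Corollary 2.** *In the system of Section 1, for every policy there is a preemption matrix $\mathbf P$ such that*

$$E_{\mathbf P}[\Delta^{(n)}]\le\frac{1+\rho}{1+\rho/2}\,E[\Delta^{(n)}]+1\qquad\text{for all }n .$$

*For each fixed $\rho$, no smaller factor works for all $N$, even with a larger additive constant.*

*Proof.* Put

$$y_n=\frac{1+\rho/2}{(1+\rho)\,q_nE[\Delta^{(n)}]}.$$

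Since $(1+z)/(1+z/2)$ is increasing, (21) gives $\sum_{n\in S}y_n\le\psi(\lambda_S)$ for all $S$. The right side is a monotone submodular function of $S$. By Edmonds' theorem [23], $\mathbf y$ is dominated by a convex combination $\boldsymbol\pi=\sum_k\omega_k\boldsymbol\pi^k$ of its greedy vectors, whose entries are the increments of $\psi(\lambda_S)$ along an ordering of the sources.

The entry $\pi_n^k$ is the stationary probability that the server holds a source-$n$ packet under the corresponding priority matrix $\mathbf P^k$. Define

$$P_{n,m}=\frac1{\pi_n}\sum_k\omega_k\pi_n^kP_{n,m}^k .$$

The balance equations of the server are linear in the state probabilities and the products $\pi_nP_{n,m}$. So $\mathbf P$ has occupancy probabilities $\boldsymbol\pi$.

Under $\mathbf P$ the slots are independent and identically distributed, and source $n$ succeeds in each with probability $\theta_n=q_n\pi_n$. By Wald's identity, the completed slots back to and including its last successful slot have mean total length $1/\theta_n$. Adding the elapsed part of the current slot gives $E_{\mathbf P}[\Delta^{(n)}]\le1+1/(q_ny_n)$, as claimed.

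For sharpness, take $\lambda_n=\rho/N$ and $q_n=1$. For any matrix, the same count without the successful slot gives

$$E_{\mathbf P}[\Delta^{(n)}]\ge1/\theta_n-E[T\mid n\text{ succeeds}].$$

Hence $\sum_n\theta_nE_{\mathbf P}[\Delta^{(n)}]\ge N-1$. Since $\sum_n\theta_n\le\psi(\rho)$, some source has mean AoI at least $(N-1)(1+\rho)/\rho$. By (22) and Theorem 1(b), there is a policy under which every source has mean AoI at most $N(1+\rho/2)/\rho+8(1+\rho)^5$. Let $N\to\infty$. ∎

## 6 Conclusions

For the multi-source preemptive M/M/1/1 queue with packet errors, the inequalities (1) describe which AoI distributions causal policies can meet. The error is additive for every source and independent of the number of sources. The proof of achievability rests on virtual ages that remain independent under preemptive priority. The region also shows that adapting preemption to the ages improves on the best preemption matrix by a worst-case factor of $(1+\rho)/(1+\rho/2)$.

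The proofs use a common service clock. They do not cover the source-dependent phase-type service times and retransmissions of [2], and we have not treated the peak AoI. The best dependence of the additive constant on the load also remains open.

## References

[1] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

[2] O. Doğan and N. Akar, "The multi-source preemptive M/PH/1/1 queue with packet errors: Exact distribution of the age of information and its peak," arXiv:2007.11656, 2020.

[3] Y. Inoue, H. Masuyama, T. Takine, and T. Tanaka, "A general formula for the stationary distribution of the age of information and its application to single-server queues," *IEEE Trans. Inf. Theory*, 2019.

[4] A. Li, Y. İnce, and E. Uysal, "Optimal preemption: Guaranteeing information freshness in mean age and beyond," arXiv:2611.26378, 2026.

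[5] R. D. Yates and S. K. Kaul, "The age of information: Real-time status updating by multiple sources," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[6] S. Farazi, A. G. Klein, and D. R. Brown, "Average age of information in multi-source self-preemptive status update systems with packet delivery errors," in *Proc. Asilomar Conf.*, 2019.

[7] M. Moltafet, N. Akar, S. Ulukus, M. Codreanu, and R. D. Yates, "Elapsed-service-time-aware preemption for age of information minimization," arXiv:2611.07151, 2026.

[8] I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh, and E. Modiano, "Scheduling policies for minimizing age of information in broadcast wireless networks," *IEEE/ACM Trans. Netw.*, vol. 26, 2018.

[9] I. Kadota and E. Modiano, "Minimizing the age of information in wireless networks with stochastic arrivals," arXiv:1905.07020, 2019.

[10] K. Saurav and R. Vaze, "Scheduling to minimize age of information with multiple sources," arXiv:2204.02953, 2022.

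[11] Y. Sun, E. Uysal-Biyikoglu, and S. Kompella, "Age-optimal updates of multiple information flows," arXiv:1801.02394, 2018.

[12] Y.-P. Hsu, E. Modiano, and L. Duan, "Scheduling algorithms for minimizing age of information in wireless broadcast networks with random arrivals: The no-buffer case," arXiv:1712.07419, 2017.

[13] A. Maatouk, S. Kriouile, M. Assaad, and A. Ephremides, "On the optimality of the Whittle's index policy for minimizing the age of information," arXiv:2001.03096, 2020.

[14] Z. Jiang, "Analyzing age of information in multiaccess networks by fluid limits," arXiv:2012.13663, 2020.

[15] E. G. Coffman and I. Mitrani, "A characterization of waiting time performance realizable by single-server queues," *Oper. Res.*, vol. 28, 1980.

[16] K. C. Border, "Implementation of reduced form auctions: A geometric approach," *Econometrica*, vol. 59, 1991.

[17] P. Andreyanov, I. Krasikov, and A. Suzdaltsev, "Reduced forms: Feasibility, extremality, optimality," arXiv:2602.17812, 2026.

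[18] G. Carlier, "On a class of multidimensional optimal transportation problems," *J. Convex Anal.*, vol. 10, 2003.

[19] Y. Hong, Q. Xie, Y. Chen, and W. Wang, "Restless bandits with average reward: Breaking the uniform global attractor assumption," arXiv:2306.00196, 2023.

[20] B. Efron and C. Stein, "The jackknife estimate of variance," *Ann. Statist.*, vol. 9, 1981.

[21] C. Kipnis and S. R. S. Varadhan, "Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions," *Comm. Math. Phys.*, vol. 104, 1986.

[22] A. Braverman and J. G. Dai, "Stein's method for steady-state diffusion approximations of M/Ph/n+M systems," *Ann. Appl. Probab.*, vol. 27, 2017.

[23] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*, Gordon and Breach, 1970.
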